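\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nor}{\mathsf{N}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks
\begin{document}

\title{Wild Bootstrap Tests for Significant Predictors with Greatest Weighted Average Power in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the optimal tests of Andrews and Ploberger (1994) to the problem of detecting a significant predictor among $p\gg n$ serially dependent covariates, a problem left open by Hill (2026). For every symmetric weight function on the local alternatives we construct one wild bootstrap test that has asymptotically exact size and attains the Gaussian bound on weighted average power, at the cost of a vanishing fraction of the sample. The bound is that of an oracle who knows the long-run covariance matrix. The test does not know or estimate this matrix, which may be unstructured or singular. Under finite dependence there is no restriction on $p$, and under geometric memory $p$ enters only through a block length somewhat larger than $\ln(np)$. With enough moments the alternatives may approach the null at any polynomial rate, and for alternatives that do not approach it the bound can be unattainable. The proof rests on a dimension-free invariance principle for mixtures of products of linear factors, which applies where the central limit theorem for the score vector fails. We also show that max- and ave-tests can both have trivial power when the bound tends to one, and that the size of the bootstrap ave-test can collapse to zero once $p$ is large relative to the number of blocks.
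\end{abstract}

\section{Introduction}

Let $y_t$ be a scalar time series and $x_t$ a vector of $p$ candidate predictors, observed for $t=1,\dots,n$. Marginal screening begins by testing
\[
H_0:\ \cov(x_t,y_t)=0 .
\]
McKeague and Qian (2015) base a test on the largest marginal regression slope. Zhang and Laber (2015) suggest that a sum of absolute t-statistics is better against dense alternatives. Hill (2026) studies these max- and ave-tests with a block wild bootstrap, allowing serial dependence and $\ln p=o(n^a)$ for an exponent $a<1/6$. In his simulations neither test is always better. He closes by asking for a high dimensional [HD] version of the class of Andrews and Ploberger (1994), that is, tests with greatest weighted average power [WAP], and for the position of the max- and ave-tests in that class.

The classical construction has two steps. One approximates the score vector by a normal vector, and then estimates its covariance matrix. Neither step is available when $p\gg n$. An unstructured long-run covariance matrix cannot be estimated consistently. Optimal tests have general convex acceptance regions, and the normal approximation over convex sets in Fang and Koike (2024) needs $p$ below roughly $n^{2/5}$. Much more is known for maxima (Chernozhukov et al., 2013, 2026). Even there the error can be of order $\{(\ln p)^3/n\}^{1/2}$ (Fang and Koike, 2021), and with $r$ moments the approximation can fail once $p$ grows polynomially faster than $n^{r/2-1}$ (Kock and Preinerstorfer, 2023).

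We solve the problem without either step. The Andrews--Ploberger statistic averages an exponential of the score over the alternatives. We replace the exponential by a product of linear factors, one for each block of data. The product contains no covariance term. Its logarithm supplies the required quadratic correction automatically. We calibrate the average of these products by flipping the signs of the blocks.

There are two main conclusions. First, the test has asymptotically exact size under moment and memory conditions on only those linear combinations of $x_t$ that receive weight (Theorem \ref{th:size}). For stationary data nothing is assumed about the covariance matrix. Second, its WAP is asymptotically at least that of the best test in the Gaussian experiment with \emph{known} covariance and $(1-o(1))n$ observations (Theorem \ref{th:wap}). This holds for every symmetric weight function, whether sparse, dense or structured. No limit distribution need exist, and the alternatives need not be contiguous. Theorem \ref{th:bound} gives matching upper bounds.

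For example, suppose the weight is on a single unknown predictor at the detection scale $\sqrt{\ln p/n}$. Under geometric memory, eight moments allow $\ln p=o(n^{1/3})$. With more moments the exponent approaches $1/2$, and under finite dependence it approaches $1$.

The closest optimality results are of three kinds. Andrews and Ploberger (1994) and M\"uller (2011) treat general weights, but they work with a fixed limit experiment. Goeman et al.\ (2006), Ingster et al.\ (2010) and Arias-Castro et al.\ (2011) treat HD regression with independent observations and particular classes of alternatives. Adaptive tests such as those of He et al.\ (2021), Kock and Preinerstorfer (2024) and Zhao et al.\ (2026) combine several statistics in order to be powerful against more alternatives. They do not aim at the power bound for a given weight function.

Several ingredients are borrowed. Products of linear factors approximate Gaussian exponentials in Dynkin and Mandelbaum (1983), and their mixtures are the basis of testing by betting (Waudby-Smith and Ramdas, 2024). We use Lindeberg replacement, as in Chatterjee (2006) and Mossel et al.\ (2010). The idea that a likelihood mixture depends on the noise only through its Fisher information appears in Krzakala et al.\ (2016) for mutual information and in Kunisky (2024) for truncated second moments. Our It\^o calculations are those of stochastic localization (Eldan, 2013). Averaging over a small perturbation of random size is familiar from Montanari (2008). The new step is to bound the replacement errors by the quadratic variation that the log likelihood ratio accumulates while it is of moderate size. This is bounded by a universal constant, whatever the dimension and the weight function.

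Section 2 defines the test. Section 3 gives the assumptions and the invariance principle, and Section 4 treats size and power. Section 5 returns to the max- and ave-tests, and Section 6 concludes. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_r$ for the $\mathcal L_r$-norm. Matrices are ordered by positive semi-definiteness. $\I$ is the indicator function, $e_i$ is the $i$th unit vector, and $\Phi$ is the standard normal distribution function. We write $[z]:=(-1/2)\vee(z\wedge1/2)$. The constant $C$ may change from line to line and depends at most on the fixed numbers $K$ and $r$ below. Apart from these and the level $\alpha\in(0,1)$, everything may depend on $n$.

\section{Test Statistic and Bootstrap Procedure}

\subsection{Weighted Average Power}

Put $\tilde x_t:=x_t-\E x_t$, $\tilde y_t:=y_t-\E y_t$ and $z_t:=\tilde x_t\tilde y_t$. Let $\Sigma$ be the long-run covariance matrix of $z_t$, in the sense of Assumption \ref{as:cov} below. We index alternatives by $\theta\in\R^p$, where
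\[
\cov(x_t,y_t)=\Sigma\theta .
\]
In a linear regression with iid errors that are independent of the covariates, take $\Sigma$ at the null. Then $\theta$ is the vector of regression coefficients divided by the error variance.

A \emph{weight function} is a compactly supported probability measure $\pi$ on $\R^p$ that is invariant under $\theta\mapsto-\theta$. Let $\Theta$ be the convex hull of its support. We call $\pi$ an \emph{index weight} if it is carried by the coordinate axes. In that case one predictor is active, and its index is the nuisance parameter that is not identified under $H_0$.

The Gaussian experiment with $s$ observations consists of one draw $Z\sim \Nor(\sqrt s\,\Sigma^{1/2}\theta,I_p)$, with $\Sigma$ known. Its \emph{power bound} is
\[
\Pi_s(\alpha):=\sup\Big\{\int\E_\theta\varphi(Z)\,\pi(d\theta):\ 0\le\varphi\le1,\ \E_0\varphi(Z)\le\alpha\Big\}.
\]
The bound is nondecreasing in $s$, since one can always add noise.

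\subsection{Test Statistic}

Choose a gap $g\ge1$ and a block length $b\ge4g+2$. There are $\NN:=\lfloor n/(b+g)\rfloor$ blocks $\mathfrak B_j:=(j-1)(b+g)+\{1,\dots,b\}$. Define the block scores
\begin{equation}\label{eq:X}
X_j:=\frac1{2(b-2g-1)}\sum_{\substack{s,t\in\mathfrak B_j\\ g<|s-t|<b-g}}(x_t-x_s)(y_t-y_s).
\end{equation}
Each $t$ has exactly $b-2g-1$ partners $s$. Differencing removes the unknown means. Omitting nearby pairs prevents serial correlation from creating a first order bias.

Choose an integer $1\le k\le\NN/4$, and set
\[
\delta:=k/\NN,\qquad N:=\NN-2k,\qquad\lambda:=N/\NN,\qquad\VV:=\{N+k,\dots,N+2k-1\}.
\]
Let $\nu$ be the law of $\lambda\theta$ when $\theta\sim\pi$. For $v\in\VV$ and signs $\eta\in\{-1,1\}^{\NN}$ define
\begin{equation}\label{eq:L}
L_v(X,\eta):=\int\prod_{j=1}^v\big(1+\eta_j[\theta'X_j]\big)\,\nu(d\theta),\qquad
T_v(X,\eta):=\frac{L_v(X,\eta)}{1+L_v(X,\eta)} .
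\end{equation}
For an index weight with a fixed number of amplitudes, one evaluation of (\ref{eq:L}) takes $O(\NN p)$ operations.

\subsection{Bootstrap}

Make the following draws, independently of each other and of the data. Draw $v$ uniformly from $\VV$. Let $\eta^0$ have its first $N$ entries equal to $1$ and its other entries iid Rademacher. Let $\eta^1,\dots,\eta^{\MM}$ have iid Rademacher entries, and let $U_0,\dots,U_{\MM}$ be iid standard normal. For a small $\varsigma\in(0,1]$ put
\[
R_a:=T_v(X,\eta^a)+\varsigma U_a,\qquad
\hat p:=\frac1{\MM}\sum_{a=1}^{\MM}\I(R_a\ge R_0).
\]
The \emph{product test} rejects $H_0$ when $\hat p<\alpha$.

Thus the observed statistic uses $N$ blocks as they are, together with a random number of further blocks whose signs are scrambled. The scrambled blocks add a little noise with the correct unknown covariance, and this smooths the statistic. The terms $\varsigma U_a$ break near ties, so no anti-concentration condition is needed.

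\section{HD Invariance Under Physical Dependence}

\subsection{Physical Dependence}

Following Wu (2005), let $(x_t,y_t)=G_t(\epsilon_t,\epsilon_{t-1},\dots)$ for iid random elements $\epsilon_t$ and measurable maps $G_t$. Let $(x_t^*(l),y_t^*(l))$ be obtained by replacing $\epsilon_{t-l}$ with an independent copy. The covariates may include lags of $y_t$.

\begin{assumption}\label{as:dep}\ \\
a. \textbf{Dependence}: For some $r\ge3$ and $\rho>0$, and for all $t$, $l\ge0$ and $\theta\in\Theta$,
\[
\|y_t-y_t^*(l)\|_{2r}\le\psi_l,\qquad\|\theta'(x_t-x_t^*(l))\|_{2r}\le\rho\,\psi_l,\qquad\sum_{l\ge0}\psi_l\le K .
\]
b. \textbf{Moments}: $(x_t,y_t)$ is square integrable, and $\E x_t$, $\E y_t$ and $\cov(x_t,y_t)$ do not depend on $t$.
\end{assumption}

\begin{assumption}\label{as:cov}
There are a non-random $\Sigma\ge0$, a point $\theta_0\in\Theta$ and $\kappa\ge0$ with the following properties.\\
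a. \textbf{Drift}: $\cov(x_t,y_t)=\Sigma\theta_0$, and $\theta'\Sigma\theta\le K\rho^2$ on $\Theta$.\\
b. \textbf{Block Variances}: $(1-\kappa)\Sigma\le b^{-1}\var(X_j)\le(1+\kappa)\Sigma$ for all $j$.
\end{assumption}

\begin{remark}
The number $\rho$ is the radius of the alternatives. By Minkowski's inequality, Assumption \ref{as:dep}.a need only be checked on the support of $\pi$. For index weights it is therefore a condition on one covariate at a time.
\end{remark}

\begin{remark}\label{rem:null}
Under $H_0$ and strict stationarity, Assumption \ref{as:cov} is automatic. Take $\Sigma=b^{-1}\var(X_1)$, $\theta_0=0$ and $\kappa=0$. The bound on $\theta'\Sigma\theta$ follows from (\ref{eq:mom}) below, after enlarging $K$.
\end{remark}

\begin{remark}\label{rem:lr}
Let the process be strictly stationary and $\Omega:=\sum_l\cov(z_0,z_l)$. Suppose also that $\sum_l l\psi_l\le K$ and $\|a'(x_t-x_t^*(l))\|_4\le\psi_l(a'\Omega a)^{1/2}$ for all $a\in\R^p$. Then $\var(\sum_{t\in\mathfrak B_j}a'z_t)=(b+O(1))a'\Omega a$. By the argument for (\ref{eq:mom}), the rest of $a'X_j$ has variance at most $Cg\,a'\Omega a$. So Assumption \ref{as:cov}.b holds with $\Sigma=\Omega$ and $\kappa=O(\sqrt{g/b})$. A larger $\kappa$ allows $\Omega$ to vary slightly across alternatives.
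\end{remark}

\subsection{Main Results}

For random vectors $A$ and $B$ in $[0,1]^3$ let $d(A,B):=\sup_f|\E f(A)-\E f(B)|$. The supremum is over smooth $f$ whose partial derivatives of orders $0$ to $3$ are bounded by one. Write $\mathbf T_v(X):=(T_v(X,\eta^a))_{a=0,1,2}$ for the statistic and two bootstrap copies.

Their Gaussian counterparts depend on a $p\times p$ matrix $S$ and a vector $\mu$. Let $W^0,W^1,W^2$ be independent standard Brownian motions in $\R^p$, and put
\[
\Lambda_v(z):=\int\exp\big\{(S\theta)'z-v|S\theta|^2/2\big\}\,\nu(d\theta),\qquad \bar T_v:=\frac{\Lambda_v}{1+\Lambda_v},
\]
\[
\bar{\mathbf T}_v:=\big(\bar T_v(N\mu+W^0_v),\ \bar T_v(W^1_v),\ \bar T_v(W^2_v)\big).
\]
We start with independent vectors.

\begin{theorem}\label{th:inv}
Let $N,k\ge1$ and $\NN=N+2k$. Let $\nu$ be any probability measure on a compact convex set $\Theta\subset\R^p$. Let $0<\varepsilon\le1/2$, $\tau\ge0$ and $|\mu|\le\varepsilon$. Suppose $Y_1,\dots,Y_{\NN}$ are independent and that, for all $\theta\in\Theta$ and all $j$,
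\begin{gather}
|S\theta|\le\varepsilon,\qquad\E\,\theta'Y_j=\mu'S\theta,\qquad
\big|\E(\theta'Y_j)^2-|S\theta|^2\big|\le\varepsilon|S\theta|^2+\tau,\label{eq:c1}\\
\E\,|\theta'Y_j|^3\,\I(|\theta'Y_j|>\varepsilon)\le\tau.\label{eq:c2}
\end{gather}
Then, for a universal constant $C$,
\[
\frac1k\sum_{v\in\VV}d\big(\mathbf T_v(Y),\bar{\mathbf T}_v\big)\le C\NN\Big(\frac\varepsilon k+\tau\Big).
\]
\end{theorem}

\begin{remark}
Neither $p$ nor $\nu$ appears in the bound, and no moment of $\Lambda_v$ is restricted. A direct Lindeberg argument would give an error of order $\NN\varepsilon^3$. Here the leading term is $\varepsilon/\delta$, so the noncentrality $\NN\varepsilon^2$ may be nearly as large as $\NN$.
\end{remark}

For time series, put $\Psi(g):=\sum_{l>g}\psi_l$ and
\begin{equation}\label{eq:eps}
\varepsilon_n:=\kappa+\sqrt b\,\rho+\Big\{\frac nb\big(\sqrt b\,\rho\big)^r\Big\}^{1/(r-2)}+n\,p\,\rho\,\Psi(g).
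\end{equation}

\begin{theorem}\label{th:ts}
Let Assumptions \ref{as:dep} and \ref{as:cov} hold, and take $S=(b\Sigma)^{1/2}$ and $\mu=S\theta_0$. Then the statistics of Section 2 satisfy
\[
\frac1k\sum_{v\in\VV}d\big(\mathbf T_v(X),\bar{\mathbf T}_v\big)\le C\varepsilon_n/\delta .
\]
\end{theorem}

\begin{remark}
The dimension enters only through the last term of (\ref{eq:eps}). That term vanishes under finite dependence, meaning $\psi_l=0$ for $l>g$. Under geometric memory it is negligible when $g$ is a large multiple of $\ln(np)$. The factor $p$ comes from the single supremum in (\ref{eq:sup}). For index weights that supremum is a maximum of $p$ terms, and $p^{1/r}$ may replace $p$.
\end{remark}

\section{Bootstrap Theory}

\begin{assumption}\label{as:tune}
\textbf{Tuning}: $g/b\to0$, $\delta\to0$, $\varsigma\to0$, $\MM\to\infty$ and $\varepsilon_n=o(\delta\varsigma^3)$.
\end{assumption}

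Suitable $\delta$ and $\varsigma$ exist whenever $\varepsilon_n\to0$ and $\NN\to\infty$. The limits in Theorems \ref{th:size} and \ref{th:wap} are uniform over all dimensions, weight functions, matrices $\Sigma$ and processes that satisfy the assumptions with the same $K$, $r$ and $\varepsilon_n$.

\subsection{Bootstrap Validity}

\begin{theorem}\label{th:size}
Under Assumptions \ref{as:dep}--\ref{as:tune} and $H_0$, $\PP(\hat p<\alpha)\to\alpha$. For strictly stationary data, Assumption \ref{as:cov} can be omitted and $\kappa$ set to zero.
\end{theorem}

\subsection{Local Power}

The next theorem is the main result. Put $n':=bN\lambda^2$. Assumption \ref{as:tune} gives $n'/n\to1$.

\begin{theorem}\label{th:wap}
Let $\{\PP_\theta\}$ be any measurable family of laws indexed by the support of $\pi$. Suppose each $\PP_\theta$ satisfies Assumptions \ref{as:dep} and \ref{as:cov} with $\theta_0=\theta$ and a common $\Sigma$. Under Assumption \ref{as:tune},
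\[
\int\PP_\theta(\hat p<\alpha)\,\pi(d\theta)\ \ge\ \Pi_{n'}(\alpha)-o(1).
\]
\end{theorem}

\begin{remark}
The laws $\PP_\theta$ are tied together only through the first two moments of the scores. They need not have densities or come from a regression model. Comparing normal laws in total variation gives $\Pi_n(\alpha)-\Pi_{n'}(\alpha)\le C\sqrt n\rho\,(1-n'/n)$. When this tends to zero, $\Pi_n$ may replace $\Pi_{n'}$. In general the theorem says that the test has asymptotic relative efficiency at least one with respect to the oracle.
\end{remark}

\begin{remark}
Take an index weight with $\rho^2\asymp\ln p/n$ and $p\ge n$, and let $\kappa\to0$. Under finite dependence with fixed $g$, let $b\to\infty$ slowly. Then $\varepsilon_n\to0$ if $\ln p=o(n^{1-2/r})$. Under geometric memory, take $g\asymp\ln p$ and let $b/g\to\infty$ slowly. Then $\ln p=o(n^{(r-2)/(2r-2)})$ suffices. For dense weights at the scale $\rho^2\asymp\sqrt p/n$, both settings allow $p\le n^{2-4/r-\iota}$ for any $\iota>0$.
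\end{remark}

We now show that $\Pi$ is the right benchmark, and that the radius has to shrink. In part (a), the family satisfies Assumptions \ref{as:dep} and \ref{as:cov} with $\kappa=O(\sqrt{g/b})$ and a larger $K$ whenever $\theta'\Sigma\theta\le K\rho^2$ on $\Theta$ and $\rho\le1$; see Remark \ref{rem:lr}.

\begin{theorem}\label{th:bound}
In each part the observations are iid, and the test is any test with level $\alpha$ under $\PP_0$.

a. Let $y_t$ be Rademacher and $x_t=y_t\xi_t$, with $\xi_t\sim\Nor(\Sigma\theta,\Sigma)$ independent of $y_t$. Then the WAP is at most $\Pi_n(\alpha)$.

b. Let $y_t=\theta'x_t+u_t$, with $u_t\sim\Nor(0,1)$ independent of $x_t$. Let $x_t$ have any law with mean zero, covariance $\Sigma$ and $\|\theta'x_t\|_4\le K\rho$ on $\Theta$. If $n\rho^4\to0$, the WAP is at most $\Pi_{n''}(\alpha)+o(1)$ for some $n''$ with $n''/n\to1$.

c. Fix $c>0$ and let $\pi$ be uniform on $\{\pm ce_i\}_{i\le p}$. There are dimensions $p$ and laws $\PP_\theta$ with uniformly bounded coordinates, $\cov(x_t,y_t)=\theta$ and $\var(z_t)=I_p$, for which the WAP is at most $(1+\alpha)/2+o(1)$. Yet $\Pi_{s}(\alpha)\to1$ whenever $s/n\to1$.
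\end{theorem}

\section{Max- and Ave-Tests}

Consider the Gaussian experiment with $\Sigma_{ii}=1$. The t-statistics are $\hat t:=\Sigma^{1/2}Z\sim\Nor(\sqrt n\,\Sigma\theta,\Sigma)$. If $\pi$ is uniform on $\{\pm ae_i/\sqrt n\}$, the optimal test rejects for large $\sum_i\cosh(a\hat t_i)$, whatever the correlations. As in Andrews and Ploberger (1994), the limits $a\to\infty$ and $a\to0$ give $\max_i|\hat t_i|$ and $\sum_i\hat t_i^2$. If instead $\Sigma=I_p$ and $\pi$ is uniform on $\{\pm a/\sqrt n\}^p$, the optimal statistic is $\sum_i\ln\cosh(a\hat t_i)$. Letting $a\to\infty$ gives the ave-statistic $\sum_i|\hat t_i|$.

So the max- and ave-tests are boundary points of the optimal class. They can be far from optimal at the same time, even for a uniform index weight.

\begin{proposition}\label{pr:gap}
Let $q\to\infty$. Let the correlation matrix $\Sigma$ be block diagonal, with $q$ groups of size $q^{10}$ having within-group correlation $.8$, and $q^{10}$ further uncorrelated coordinates. Let $\pi$ be uniform on $\{\pm2\sqrt{\ln q/n}\,e_i\}_{i\le p}$. Then $\Pi_s(\alpha)\to1$ whenever $s/n\to1$. The tests based on $\max_i|\hat t_i|$ and $\sum_i|\hat t_i|$, with exact critical values, both have WAP tending to $\alpha$.
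\end{proposition}

With $q=n$ and the data of Theorem \ref{th:bound}.a, the product test has WAP tending to one. It uses no knowledge of the groups.

The ave-test also has a problem of calibration. Let $\hat\phi_i$ be the least squares slope of $y_t$ on a constant and $x_{i,t}$. The parametric wild bootstrap of Hill (2026) recomputes $\sum_i|\hat\phi_i|$ from $y^*_t=\bar y+\xi_s(y_t-\bar y)$. Here $t$ lies in the $s$th of $n/b$ adjacent blocks, and the $\xi_s$ are iid standard normal.

\begin{proposition}\label{pr:ave}
Let all $x_{i,t}$ and $y_t$ be independent standard normal. Suppose $n/b$ is an integer, $n/b\to\infty$ and $pb/n\to\infty$. Then the bootstrap p-value of $\sum_i|\hat\phi_i|$ converges in probability to $1/2$. Hence the size tends to zero for every $\alpha<1/2$.
\end{proposition}

Thus the validity of this bootstrap for the maximum does not carry over to the average, contrary to what is stated in Hill (2026). The proposition agrees with the under-rejection reported there for large $p$ and independent covariates.

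\section{Conclusion}

Tests with greatest weighted average power remain feasible when the dimension rules out both covariance estimation and a normal approximation of the score. One replaces the exponential in the Andrews--Ploberger statistic by a product over blocks, and flips signs. Three limitations remain. The test is randomized, and we have not studied its tuning in finite samples. For general weights the integral (\ref{eq:L}) may be hard to compute, as it is for the oracle. Finally, the weight is placed on $\theta$. A weight placed on the marginal covariances $\Sigma\theta$ leads to an oracle that uses $\Sigma^{-1}$, and our results do not cover that case.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Technical Proofs}

We first state the estimate that removes the dimension. Let $\omega$ be a finite nonzero measure on $\{\vartheta\in\R^p:|\vartheta|\le\varepsilon\}$, and let $W$ be a standard Brownian motion. Put
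\[
\omega_s(d\vartheta):=\exp\{\vartheta'W_s-s|\vartheta|^2/2\}\,\omega(d\vartheta).
\]
Let $L_s$ be the total mass of $\omega_s$, and $w_s:=L_s/(1+L_s)^2$. Let $\beta_s$ and $M_s$ be the mean and the second moment matrix of $\omega_s/L_s$.

\begin{lemma}\label{lm:occ}
Whatever the mass of $\omega$,
\[
\E\int_0^\infty w_s|\beta_s|^2ds\le2,\qquad\E\int_0^\infty w_s|M_s|^2ds\le25\varepsilon^2 .
\]
Moreover $\E\,w_s\,e'M_se\le s^{-1}+2\E\,w_s|\beta_s|^2$ for all $s>0$ and all unit vectors $e$.
\end{lemma}

\noindent\textbf{Proof.} Put $\ell:=\ln L$ and $V:=M-\beta\beta'$. Then $|\beta|\le\varepsilon$ and $0\le V\le\varepsilon^2I_p$. It\^o's formula gives
\begin{equation}\label{eq:ito}
dL=L\beta'dW,\qquad d\ell=\beta'dW-\tfrac12|\beta|^2ds,\qquad d\beta=V(dW-\beta\,ds).
\end{equation}
The stochastic integrals that we discard below have bounded integrands.

The function $F(L):=2L\ln\{L/(1+L)\}$ takes values in $(-2,0)$ and satisfies $L^2F''(L)/2=w$. So $F(L_s)$ has drift $w|\beta|^2$, which proves the first bound.

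Regard $w$ as a function of $\ell$. Its first two derivatives satisfy $|\dot w|\le w$ and $|\ddot w|\le w$. The drift of $w|\beta|^2$ is
\[
w\big(|V|^2-2\beta'V\beta\big)+\tfrac12(\ddot w-\dot w)|\beta|^4+2\dot w\,\beta'V\beta\ \ge\ w|V|^2-5\varepsilon^2w|\beta|^2 .
\]
Since $0\le w|\beta|^2\le\varepsilon^2/4$, we get $\E\int_0^\infty w|V|^2ds\le\varepsilon^2/4+10\varepsilon^2$. The second bound follows from $|M|^2\le2|V|^2+2\varepsilon^2|\beta|^2$.

Finally, regard $T=L_s/(1+L_s)$ as a function of $W_s$. Its second derivative in direction $e$ is $\partial_e^2T=w\,e'Ve+\dot w(e'\beta)^2$. Hence $w\,e'Me\le\partial_e^2T+2w|\beta|^2$. Gaussian integration by parts and $0\le T\le1$ give
\[
\E\,\partial_e^2T=s^{-1}\E\,T\{(e'W_s)^2/s-1\}\le s^{-1}.\qquad\blacksquare
\]

\noindent\textbf{Proof of Theorem \ref{th:inv}.} In this proof $C$ is universal.

\textbf{Step 1 (hybrids).} Put $\mu_j^a:=\mu$ if $a=0$ and $j\le N$, and $\mu_j^a:=0$ otherwise. Then $\E\,\eta_j^a\theta'Y_j=(\mu_j^a)'S\theta$. Take the Brownian motions independent of the data and the signs. For $a=0,1,2$ and $s\ge0$ define the random measures
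\[
\nu_{j,s}^a(d\theta):=\prod_{i<j}\big(1+\eta_i^a[\theta'Y_i]\big)
\exp\Big\{(S\theta)'\Big(\sum_{i>j}\mu_i^a+W_s^a\Big)-\frac s2|S\theta|^2\Big\}\nu(d\theta).
\]
Fix $v\in\VV$ and $u\in[0,1)$. For $1\le j\le v$ take $s=v+u-j$. Let $G^a\sim\Nor(\mu_j^a,I_p)$ be independent of each other and of everything else. Multiply $\nu^a_{j,s}$ by one of the factors
\[
1+\eta_j^a[\theta'Y_j]\qquad\text{or}\qquad\exp\{(S\theta)'G^a-|S\theta|^2/2\}.
\]
Take the total mass $L$ and form $L/(1+L)$. Let $H_j$ and $\tilde H_j$ be the resulting vectors in $[0,1]^3$, for the first and second factor respectively.

For $j\ge2$, $\tilde H_j$ has the law of $H_{j-1}$. In law, $H_v$ and $\tilde H_1$ are $\mathbf T_v(Y)$ and $\bar{\mathbf T}_v$ with one extra Gaussian factor of duration $u$. By (\ref{eq:ito}), that factor changes $\ln L$ by at most $\varepsilon+\varepsilon^2/2$ in $\mathcal L_1$. Therefore
\begin{equation}\label{eq:tel}
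d\big(\mathbf T_v(Y),\bar{\mathbf T}_v\big)\le C\varepsilon+\sum_{j=1}^v d(H_j,\tilde H_j).
\end{equation}

\textbf{Step 2 (expansion).} Fix $j$ and condition on the three measures $\nu_{j,s}^a$. They are independent of $Y_j$, the $\eta_j^a$ and the $G^a$. Let $L^a$ be their masses and $\bar\nu^a$ their normalizations. Put $T^a:=L^a/(1+L^a)$ and $w^a:=T^a(1-T^a)$. Let $\bar\theta^a\in\Theta$ be the mean of $\bar\nu^a$, and put
\[
\beta^a:=S\bar\theta^a,\qquad M^a:=\int S\theta(S\theta)'\,d\bar\nu^a,\qquad
\mathcal E^a:=\varepsilon|\beta^a|^2+|M^a|^2/\varepsilon .
\]
If a mass $L$ is multiplied by $1+\zeta>0$, then $T$ increases by
\[
\frac{w\zeta}{1+T\zeta}=w\zeta-wT\zeta^2+\frac{wT^2\zeta^3}{1+T\zeta},
\]
and $1+T\zeta\ge1\wedge(1+\zeta)$. Put $J:=1\vee\max_a(1+\zeta^a)^{-1}$, and let $f$ be as in the definition of $d$. By Taylor's formula and Young's inequality, multiplying the masses by $1+\zeta^a$ changes $f(T^0,T^1,T^2)$ by
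\begin{equation}\label{eq:tay}
\sum_aA_a\zeta^a+\sum_{a,c}A_{ac}\zeta^a\zeta^c+\mathrm{Rem},\qquad|\mathrm{Rem}|\le CJ^3\sum_aw^a|\zeta^a|^3 .
\end{equation}
The coefficients do not depend on $\zeta$. They satisfy $|A_a|\le w^a$ and $|A_{ac}|\le2(w^a\wedge w^c)$.

\textbf{Step 3 (conditional moments).} For $H_j$ we have $\zeta^a=\eta_j^a\int[\theta'Y_j]d\bar\nu^a$, so $|\zeta^a|\le1/2$ and $J\le2$. Write $\zeta^a=\eta_j^aY_j'\bar\theta^a+D^a$. Then $|D^a|\le\int(|\theta'Y_j|-1/2)_+d\bar\nu^a$. Jensen's inequality and (\ref{eq:c2}) give $\E|D^a|^m\le4\tau$ for $m=1,2,3$. Now apply (\ref{eq:c1}) and (\ref{eq:c2}) at $\bar\theta^a$, and use $\E\,\eta_j^a\eta_j^c=\I(a=c)$. This gives
\begin{gather*}
|\E\zeta^a-(\mu_j^a)'\beta^a|\le4\tau,\qquad
\big|\E\zeta^a\zeta^c-\I(a=c)|\beta^a|^2\big|\le\I(a=c)\mathcal E^a+C\tau,\\
\E J^3|\zeta^a|^3\le C(\mathcal E^a+\tau).
\end{gather*}

For $\tilde H_j$ we have $\zeta^a=(\beta^a)'G^a+Q^a(G^a)$, where
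\[
Q^a(z):=\int\big(e^{(S\theta)'z-|S\theta|^2/2}-1-(S\theta)'z\big)\,d\bar\nu^a .
\]
Under $\Nor(0,I_p)$, the Hermite component of $Q^a$ of degree $m\ge2$ has squared $\mathcal L_2$-norm
\[
\frac1{m!}\iint\{(S\theta_1)'S\theta_2\}^m\,\bar\nu^a(d\theta_1)\bar\nu^a(d\theta_2)\le\frac{|M^a|^2}{m!},
\]
and there are no components of lower degree. By hypercontractivity, the $\mathcal L_8$-norm of a component of degree $m$ is at most $7^{m/2}$ times its $\mathcal L_2$-norm (Janson, 1997, Theorem 5.10). So $Q^a$ has $\mathcal L_8$-norm at most $C|M^a|$. Since $|\mu_j^a|\le1$, a change of measure and the Cauchy--Schwarz inequality give $\|Q^a(G^a)\|_4\le C|M^a|$.

Since $0\le e^x-1-x\le x^2$ for $|x|\le1$, we also have $0\le\E Q^a(G^a)\le(\mu_j^a)'M^a\mu_j^a$. Jensen's inequality gives $1+\zeta^a\ge\exp\{(\beta^a)'G^a-1\}$, so $\|J\|_{12}\le C$. Use H\"older's inequality together with $|\beta^a|\le\varepsilon$ and $|M^a|\le\varepsilon^2$. This gives
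\begin{gather*}
|\E\zeta^a-(\mu_j^a)'\beta^a|\le(\mu_j^a)'M^a\mu_j^a,\qquad
\big|\E\zeta^a\zeta^c-\I(a=c)|\beta^a|^2\big|\le C(\mathcal E^a+\mathcal E^c),\\
\E J^3|\zeta^a|^3\le C\mathcal E^a .
\end{gather*}
Insert both sets of bounds in (\ref{eq:tay}) and remove the conditioning. The leading terms cancel, leaving $d(H_j,\tilde H_j)\le C\,\mathfrak e_j(v+u-j)$, where
\[
\mathfrak e_j(s):=\tau+\sum_a\E\,w^a\mathcal E^a+\I(j\le N)\,\E\,w^0\mu'M^0\mu .
\]
All quantities on the right are computed from $\nu^a_{j,s}$. The function $\mathfrak e_j$ does not depend on $v$ or $u$.

\textbf{Step 4 (averaging).} Average (\ref{eq:tel}) over $v\in\VV$ and $u\in[0,1)$. Then $v+u$ is uniform on $[N+k,N+2k)$. So the $j$th term contributes at most
\[
\frac Ck\int_{I_j}\mathfrak e_j(s)\,ds,\qquad I_j:=[N+k-j,\,N+2k-j]\cap[0,\infty).
\]
The interval $I_j$ has length at most $k$, and it lies in $[k,\infty)$ when $j\le N$. Condition on $\nu_{j,0}^a$ and apply Lemma \ref{lm:occ} to its image under $S$. The first two bounds give $\int_0^\infty\E\,w^a\mathcal E^a\,ds\le27\varepsilon$. For $j\le N$ the third gives $\int_{I_j}\E\,w^0\mu'M^0\mu\,ds\le5\varepsilon^2$. Each of the at most $\NN$ terms therefore contributes at most $C(\tau+\varepsilon/k)$. $\blacksquare$

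\medskip
\noindent\textbf{Proof of Theorem \ref{th:ts}.} Put $\varepsilon:=(1+K)\varepsilon_n$. We may assume $\varepsilon\le1/2$, since otherwise the bound is trivial. Write $\gamma:=\Sigma\theta_0$.

\textbf{Step 1 (moments).} Suppose a scalar process $u_t$ satisfies $\|u_t-u_t^*(l)\|_m\le\chi_l$ for all $t$ and $l$, where $m\ge2$. For every finite set $I$,
\begin{equation}\label{eq:wu}
\Big\|\sum_{t\in I}(u_t-\E u_t)\Big\|_m\le C_m\sqrt{\#I}\,\sum_l\chi_l .
\end{equation}
This is the martingale argument of Wu (2005). Let $\mathcal F_t:=\sigma(\epsilon_s:s\le t)$. For each $l$, the terms $\E(u_t|\mathcal F_{t-l})-\E(u_t|\mathcal F_{t-l-1})$ are martingale differences in $t$ with norm at most $\chi_l$. Apply Burkholder's inequality and sum over $l$.

Let $\mathfrak n(t)$ be the set of the $2g+1$ points of $\mathfrak B_j$ that are not partners of $t$. Expanding (\ref{eq:X}) gives
\[
X_j=\sum_{t\in\mathfrak B_j}z_t-\mathcal R_j,\qquad
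\mathcal R_j:=\frac1{b-2g-1}\Big\{\sum_{t\in\mathfrak B_j}\tilde x_t\sum_{s\in\mathfrak B_j}\tilde y_s-\sum_{t\in\mathfrak B_j}\tilde x_t\sum_{s\in\mathfrak n(t)}\tilde y_s\Big\}.
\]
For $\theta\in\Theta$ we have $\|\theta'\tilde x_t\|_{2r}\le K\rho$ and $\|\tilde y_t\|_{2r}\le K$. So $\theta'z_t$ has $\mathcal L_r$ dependence coefficients at most $2K\rho\psi_l$. By (\ref{eq:wu}) and H\"older's inequality,
\begin{equation}\label{eq:mom}
\|\theta'\mathcal R_j\|_r\le C\sqrt g\,\rho,\qquad\|\theta'(X_j-\E X_j)\|_r\le C\sqrt b\,\rho .
\end{equation}

\textbf{Step 2 (independent blocks).} Let $(x_t^\circ,y_t^\circ):=\E\{(\tilde x_t,\tilde y_t)\mid\epsilon_t,\dots,\epsilon_{t-g}\}$. By Jensen's inequality this process also satisfies Assumption \ref{as:dep}.a. Adding the omitted innovations one at a time gives
\[
\|\theta'(\tilde x_t-x_t^\circ)\|_{2r}\le\rho\Psi(g),\qquad\|\tilde y_t-y_t^\circ\|_{2r}\le\Psi(g).
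\]
Compute $X_j^\circ$ from this process by (\ref{eq:X}), and put $Y_j:=X_j^\circ-\E X_j^\circ+b\gamma$. The gaps make the $Y_j$ independent. The variables $x_t^\circ$ and $y_s^\circ$ are centered, and they are independent when $|s-t|>g$. So $\E X_j^\circ=\sum_{t\in\mathfrak B_j}\E x_t^\circ y_t^\circ$. Comparing the products term by term gives
\begin{equation}\label{eq:cpl}
\|\theta'(X_j-Y_j)\|_r\le Cb\rho\Psi(g),\qquad\theta\in\Theta .
\end{equation}
Choose a basis $\theta_1,\dots,\theta_m\in\Theta$ of the span of $\Theta$ with the largest absolute determinant. By Cramer's rule every $\theta\in\Theta$ has coordinates in $[-1,1]$ in this basis. Hence
\begin{equation}\label{eq:sup}
\E\sup_{\theta\in\Theta}|\theta'(X_j-Y_j)|\le Cpb\rho\Psi(g).
\end{equation}
The maps $z\mapsto\ln(1\pm[z])$ are $2$-Lipschitz, and $\nu$ is carried by $\Theta$. Summing (\ref{eq:sup}) over $j$ gives $d(\mathbf T_v(X),\mathbf T_v(Y))\le Cnp\rho\Psi(g)\le C\varepsilon_n$.

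\textbf{Step 3 (the conditions of Theorem \ref{th:inv}).} For $\theta\in\Theta$, both $|S\theta|$ and $|\mu|$ are at most $\sqrt{Kb}\,\rho\le\varepsilon$. Also $\E\,\theta'Y_j=b\theta'\Sigma\theta_0=\mu'S\theta$. Applying (\ref{eq:mom}) to $X_j^\circ$ now gives $\|\theta'Y_j\|_r\le C\sqrt b\rho$. By (\ref{eq:mom}), (\ref{eq:cpl}) and Assumption \ref{as:cov}.b,
\[
\big|\E(\theta'Y_j)^2-|S\theta|^2\big|\le(\kappa+|\mu|^2)|S\theta|^2+Cb\rho\Psi(g),
\]
and $\kappa+|\mu|^2\le\varepsilon$. So (\ref{eq:c1}) and (\ref{eq:c2}) hold with
\[
\tau=Cb\rho\Psi(g)+C(\sqrt b\rho)^r\varepsilon^{3-r}.
\]
By (\ref{eq:eps}), $\NN\tau\le C\varepsilon_n$. Theorem \ref{th:inv} completes the proof. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:size}.} We first derive a bound that holds for every $\theta_0$. Condition on $v$ and put $\Delta_v:=d(\mathbf T_v(X),\bar{\mathbf T}_v)$. Let $U$ be an independent standard normal variable. For $\alpha_1\in(0,1)$ define the critical value $c_v(\alpha_1)$ and the Gaussian power function $P_v$ by
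\[
\PP\{\bar T_v(W_v)+\varsigma U>c_v(\alpha_1)\}=\alpha_1,\qquad
P_v(\alpha_1,z):=\PP\{\bar T_v(z+W_v)+\varsigma U>c_v(\alpha_1)\}.
\]
Put $\hat p(c):=\MM^{-1}\sum_{a\ge1}\I(R_a\ge c)$. As in Hoeffding (1952), two bootstrap copies determine its first two moments. The functions $\Phi((t_a-c)/\varsigma)$ of $t\in[0,1]^3$, and products of two of them, have derivatives up to order three bounded by $C\varsigma^{-3}$. The coordinates of $\bar{\mathbf T}_v$ are independent. Therefore
\begin{gather*}
\E\{\hat p(c_v(\alpha_1))-\alpha_1\}^2\le\MM^{-1}+C\Delta_v\varsigma^{-3},\\
|\PP\{R_0>c_v(\alpha_1)\}-P_v(\alpha_1,N\mu)|\le C\Delta_v\varsigma^{-3}.
\end{gather*}
Fix $0<h<\alpha\wedge(1-\alpha)$. By Chebyshev's inequality,
\[
\hat p(c_v(\alpha-h))<\alpha<\hat p(c_v(\alpha+h))
\]
outside an event of probability at most $Ch^{-2}(\MM^{-1}+\Delta_v\varsigma^{-3})$. Suppose these inequalities hold. Since $\hat p=\hat p(R_0)$ and $\hat p(\cdot)$ is nonincreasing, $R_0>c_v(\alpha-h)$ implies rejection, and rejection implies $R_0>c_v(\alpha+h)$. Average over $v$, and use Theorem \ref{th:ts} and Assumption \ref{as:tune}. Uniformly,
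\begin{equation}\label{eq:sand}
\frac1k\sum_{v}P_v(\alpha-h,N\mu)-o(1)\le\PP(\hat p<\alpha)\le\frac1k\sum_vP_v(\alpha+h,N\mu)+o(1).
\end{equation}
Under $H_0$ we have $\mu=0$ and $P_v(\alpha_1,0)=\alpha_1$. Let $h\downarrow0$. The last claim follows from Remark \ref{rem:null}. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:wap}.} Fix $v$, and put $\alpha_1:=\alpha-h$ and $c:=c_v(\alpha_1)$. This critical value is the same for all $\PP_\theta$, because $\Sigma$ is.

The function $\Lambda_v$ is convex and even. So, given $U$, the acceptance region $\{z:\bar T_v(z)\le c-\varsigma U\}$ is convex and symmetric. By Anderson's (1955) inequality, the normal probability of such a set does not increase as the mean moves outward along a ray. Since $v\lambda\le\NN\lambda=N$,
\begin{equation}\label{eq:and}
P_v(\alpha_1,NS\theta)\ge P_v(\alpha_1,v\lambda S\theta).
\end{equation}

Let $\mathbb Q_0$ be the law of $W_v$, and $\mathbb Q_1$ the law of $v\lambda S\theta+W_v$ with $\theta\sim\pi$. Then $d\mathbb Q_1/d\mathbb Q_0=\Lambda_v$. The most powerful test $\varphi^*$ of size $\alpha_1$ has power $\Pi_{bv\lambda^2}(\alpha_1)\ge\Pi_{n'}(\alpha_1)$. The test $\varphi:=\I(\bar T_v+\varsigma U>c)$ has the same size. Pointwise,
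\[
(\varphi^*-\varphi)(\bar T_v-c)\le\varsigma|U|,
\]
because the left side can be positive only if $|\bar T_v-c|\le\varsigma|U|$. Integrate over $U$ and with respect to $\mathbb Q_0+\mathbb Q_1$. We have
\[
(\bar T_v-c)\,d(\mathbb Q_0+\mathbb Q_1)=(1-c)\,d\mathbb Q_1-c\,d\mathbb Q_0 ,
\]
and the sizes agree. Hence $(1-c)(\E_{\mathbb Q_1}\varphi^*-\E_{\mathbb Q_1}\varphi)\le2\varsigma$.

Markov's inequality for $\Lambda_v$ gives $\mathbb Q_0(\bar T_v>1-\alpha_1/3)\le\alpha_1/2$. So $1-c\ge\alpha_1/6$ as soon as $\PP(\varsigma U>\alpha_1/6)<\alpha_1/2$. With (\ref{eq:and}), this gives
\[
\int P_v(\alpha_1,NS\theta)\,\pi(d\theta)\ge\Pi_{n'}(\alpha_1)-12\varsigma/\alpha_1 .
\]
Finally, $\Pi_{n'}(\alpha_1)\ge(\alpha_1/\alpha)\Pi_{n'}(\alpha)$, as one sees by scaling a test. Insert these bounds in (\ref{eq:sand}), let $n\to\infty$, and then let $h\downarrow0$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:bound}.}

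\textbf{Claim (a).} The statistic $\sum_tx_ty_t\sim\Nor(n\Sigma\theta,n\Sigma)$ is sufficient. So the experiment is the Gaussian one with $s=n$.

\textbf{Claim (b).} For one observation, let $\mathbb Q_\theta$ have density $1+[y\,\theta'x]$ with respect to $\PP_0$. It integrates to one by the symmetry of $y$. Write $m=\theta'x$. The density of $\PP_\theta$ is $\exp(ym-m^2/2)$. Conditionally on $x$ with $|m|\le1$, the square roots of both densities equal $1+ym/2$ up to an $\mathcal L_2$ error of at most $Cm^2$. For $|m|>1$ the conditional squared Hellinger distance is at most $2\le2m^4$. So the squared Hellinger distance is at most $C\rho^4$. The $n$-fold products thus differ by at most $C\sqrt n\rho^2\to0$ in total variation.

Apply Theorem \ref{th:inv} under $\PP_0$, extending the sample if necessary. Take $Y_j=x_jy_j$, $S=\Sigma^{1/2}$, $\mu=0$, $\nu=\pi$, $N=n$ and
\[
\varepsilon=K\rho+\sqrt n\rho^2,\qquad\tau=3K^4\rho^4/\varepsilon,\qquad k=\lceil\sqrt\varepsilon\,n\rceil .
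\]
For some $v\le n'':=n+2k$ we obtain $d(\mathbf T_v(Y),\bar{\mathbf T}_v)\le C\sqrt\varepsilon\to0$. Put $L:=L_v(Y,\eta^0)$. Its factors with $j>n$ have mean one. So for every $c\ge0$, a level $\alpha$ test $\varphi$ has WAP under $\{\mathbb Q_\theta\}$ equal to
\[
\E_0\varphi L\le c\alpha+\E_0(L-c)_+=c\alpha+1-\E_0(L\wedge c).
\]
Let $c\le1/\alpha$ be the Neyman--Pearson critical value of $\Lambda_v(W_v)$. Then $L\wedge c$ is a Lipschitz function of $L/(1+L)$, with constant at most $(1+1/\alpha)^2$. After smoothing this function, the right side equals
\[
c\alpha+1-\E\{\Lambda_v(W_v)\wedge c\}+o(1)=\Pi_v(\alpha)+o(1).
\]

\textbf{Claim (c).} Write $c=2\sinh u$. On the two points $e^u$ and $-e^{-u}$, let $F_0$ and $F_1$ give $e^u$ the masses $(1-\tanh u)/2$ and $(1+\tanh u)/2$. Both laws have variance one, and their means are $0$ and $c$. The Kullback--Leibler divergence of $F_1$ from $F_0$ is $2u\tanh u<c^2/2$. Choose $2u\tanh u<D_1<D_2<c^2/2$, and let $p=\lceil e^{nD_2}\rceil$. Since $D_2<c^2/2$, the max-test shows that $\Pi_s(\alpha)\to1$.

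Let $y_t$ be Rademacher and $x_t=y_t\xi_t$, with $\xi_t$ independent of $y_t$. Under $\PP_0$ the coordinates of $\xi_t$ are iid with law $F_0$. Under $\PP_{\pm ce_i}$, change only the $i$th coordinate, so that $\pm\xi_{i,t}\sim F_1$. The likelihood ratio for the uniform mixture of the $\PP_{ce_i}$ is $p^{-1}\sum_iL_i$, where the $L_i$ are iid with mean one. By the law of large numbers under $F_1$, $\E_0L_i\I(L_i\le e^{nD_1})\to1$. The average of these truncated terms has variance at most $e^{nD_1}/p\to0$. So the likelihood ratio tends to one in $\mathcal L_1$. On this half of the weight, the average power is at most $\alpha+o(1)$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{pr:gap}.} With weight tending to one, the active index lies in one of the $q$ groups. Assume that it does. The standardized average of $\hat t_i$ over that group has absolute mean $(2\sqrt{.8}+o(1))\sqrt{\ln q}$, and $2\sqrt{.8}>\sqrt2$. So the largest absolute group average gives a consistent test. The same is true with $s$ observations when $s/n\to1$.

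Within groups write $\hat t_i=\E\hat t_i+\sqrt{.8}\,F+\sqrt{.2}\,\xi_i$, where the group factors $F$ and the $\xi_i$ are independent standard normal. Use the same noise under the null and the alternative, and measure in units of $\sqrt{\ln q}$. Up to $o_p(1)$, the maximum of $|\hat t_i|$ is at most $\sqrt{1.6}+\sqrt{4.4}$ over the inactive groups, and at most $2+\sqrt{4.4}$ over the active group. Over the uncorrelated coordinates it is $\sqrt{20}$, which exceeds both. So the max-statistic is unchanged by the alternative, with probability tending to one.

The $q$ group averages of $|\hat t_i|$ are iid under the null. They have bounded third moments, and variance at least $\var\{\E(|\hat t_i|\mid F)\}>0$. So $\sum_i|\hat t_i|$ is asymptotically normal, with standard deviation of order $q^{10}\sqrt q$. The alternative changes it by at most $2q^{10}\sqrt{\ln q}$, which is of smaller order. $\blacksquare$

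\medskip
\noindent\textbf{Proof of Proposition \ref{pr:ave}.} A check denotes a demeaned $n$-vector. Fix a response vector $y$. By rotation invariance the slopes are iid and distributed as $|\check y|\zeta$. Here $\zeta=Z_1/|Z|^2$ with $Z\sim\Nor(0,I_{n-1})$, and $\|\zeta\|_2\le C\|\zeta\|_1$ for large $n$. So for any response independent of the covariates, including $y^*$,
\[
\sum_i|\hat\phi_i|=p\,\|\zeta\|_1\,|\check y|\,\{1+O_p(p^{-1/2})\}.
\]
Put $m:=n/b$, and let $Q_s$ be the sum of $\check y_t^2$ over block $s$. Then $|\check y|^2=\sum_sQ_s$ and $|\check y^*|^2=\sum_s\xi_s^2Q_s+O_p(1)$. Let $\mathfrak r$ be the ratio of the bootstrap statistic to the observed one. Since $p/m\to\infty$,
\[
\sqrt m\,(\mathfrak r^2-1)=\sqrt m\,\frac{\sum_s(\xi_s^2-1)Q_s}{\sum_sQ_s}+o_p(1).
\]
Given the data, the leading term is a sum of independent centered variables with variance at least $2$. Its Lyapunov ratio is $C\sum_sQ_s^3/(\sum_sQ_s^2)^{3/2}=O_p(m^{-1/2})$. By the Berry--Esseen theorem, the conditional probability that $\mathfrak r\ge1$ tends to $1/2$ in probability. $\blacksquare$

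\begin{thebibliography}{99}\small
\bibitem{A55} Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176.
\bibitem{AP} Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. \emph{Econometrica}, 62:1383--1414.
\bibitem{ACP} Arias-Castro, E., Cand\`es, E. J., and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. \emph{Ann. Statist.}, 39:2533--2556.
\bibitem{C06} Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 34:2061--2076.
\bibitem{CCK} Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41:2786--2819.
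\bibitem{CCKK} Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\bibitem{DM} Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.}, 11:739--745.
\bibitem{E13} Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569.
\bibitem{FK21} Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. \emph{Ann. Appl. Probab.}, 31:1660--1686.
\bibitem{FK24} Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. \emph{Ann. Appl. Probab.}, 34:2065--2106.
\bibitem{GGH} Goeman, J. J., van de Geer, S. A., and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. \emph{J. R. Stat. Soc. Ser. B}, 68:477--493.
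\bibitem{HXWP} He, Y., Xu, G., Wu, C., and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. \emph{Ann. Statist.}, 49:154--181.
\bibitem{H26} Hill, J. B. (2026). A high dimensional wild bootstrap max-test for detecting the presence of significant predictors. arXiv:2604.27813.
\bibitem{H52} Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.}, 23:169--192.
\bibitem{ITV} Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Statist.}, 4:1476--1526.
\bibitem{J97} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{KP23} Kock, A. B. and Preinerstorfer, D. (2023). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. arXiv:2310.12863.
\bibitem{KP24} Kock, A. B. and Preinerstorfer, D. (2024). Enhanced power enhancements for testing many moment equalities: Beyond the 2- and $\infty$-norm. arXiv:2407.17888.
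\bibitem{KXZ} Krzakala, F., Xu, J., and Zdeborov\'a, L. (2016). Mutual information in rank-one matrix estimation. In \emph{IEEE Information Theory Workshop}, pages 71--75.
\bibitem{K24} Kunisky, D. (2024). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.
\bibitem{MQ} McKeague, I. and Qian, M. (2015). An adaptive resampling test for detecting the presence of significant predictors. \emph{J. Amer. Statist. Assoc.}, 110:1422--1433.
\bibitem{M08} Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecomm.}, 19:385--403.
\bibitem{MOO} Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. \emph{Ann. of Math.}, 171:295--341.
\bibitem{M11} M\"uller, U. K. (2011). Efficient tests under a weak convergence assumption. \emph{Econometrica}, 79:395--435.
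\bibitem{WR} Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. Ser. B}, 86:1--27.
\bibitem{W05} Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. \emph{Proc. Natl. Acad. Sci.}, 102:14150--14154.
\bibitem{ZL} Zhang, Y. and Laber, E. B. (2015). Comment on ``An adaptive resampling test for detecting the presence of significant predictors''. \emph{J. Amer. Statist. Assoc.}, 110:1451--1454.
\bibitem{ZSM} Zhao, P., Song, F., and Ma, H. (2026). Adaptive test procedure for high dimensional regression coefficient. arXiv:2602.07911.
\end{thebibliography}

\end{document}
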